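# Efficiency Bounds and Solution Selection for Conditional-Moment Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which solution hypergradient descent returns when a conditional-moment bilevel problem has many, and what that choice costs. The local asymptotic minimax constant for the squared population gradient is shown to be the smallest trace of the influence-function covariance over the solution set. The orthogonal estimator OBiGrad is efficient at each fixed parameter, yet descent along it can miss this bound by an arbitrary factor. With a linear smoother having $K$ degrees of freedom, the iterates reach the solution set and then climb the residual variance along it, on a time scale of $n/K$ steps. This happens even when the nuisance bias is $o(n^{-1/2})$. In homoskedastic linear models on a ball, descent from the origin generically selects the *least* efficient solution. A vanishing variance penalty reverses the drift and attains the bound.

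## 1 Introduction

Many learning problems are nested: the loss at a parameter can be evaluated only after a second model has been fitted for that parameter. Functional bilevel optimization treats the second model as a function (Petrulionyte et al., 2024). When this function is a conditional mean, the framework covers instrumental-variable (IV) regression and Bellman regression. For that case El Khoury et al. (2026) introduced *OBiGrad*, a hypergradient estimator whose bias is a product of regression errors. They prove that it is efficient at a fixed parameter, and that projected descent along it can reach stationarity error of order $n^{-1/2}$.

Neither result needs a unique solution, and uniqueness fails whenever the conditional expectation annihilates a combination of the features. The optimizer then chooses among solutions, and the noise in the hypergradient depends on its choice. *Which solution does OBiGrad select, and does an efficient hypergradient give an efficient optimizer?*

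The answer comes from a sign. If $\hat r$ estimates the conditional residual $r$, the orthogonal objective has conditional mean $\frac12\|r\|^2-\frac12\|\hat r-r\|^2$. It therefore rewards parameters at which the regression is inaccurate. At a fixed parameter this second-order reward is negligible. Along the solution set, both the population gradient and the first-order sampling noise vanish, and the reward becomes the leading force.

**Population efficiency guarantees.** Let $\mathcal M$ be the solution set, and let $\mathfrak R$ be the local asymptotic risk for $N\|\nabla\mathcal F(\hat\omega)\|^2$ with $N=2n$ observations. Our general results allow nonlinear models, curved solution sets and heteroskedasticity. They are simplest in a homoskedastic linear model on a ball, with Hessian $\Gamma$ and $V(\omega)=\mathbb E(Y-g_\omega(Z))^2$ on $\mathcal M$. If $K=o(\sqrt n)$ and descent runs from zero for $T\gg n/K$ steps, then, under the conditions of Corollary 4.1,

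$$
\boxed{\begin{aligned}
\text{Every procedure:}\quad&\mathfrak R\ \ge\ \operatorname{tr}\Gamma\cdot\min_{\mathcal M}V,\\
\text{OBiGrad:}\quad&\mathfrak R\ =\ \operatorname{tr}\Gamma\cdot\max_{\mathcal M}V,\\
\text{Variance-penalized OBiGrad:}\quad&\mathfrak R\ =\ \operatorname{tr}\Gamma\cdot\min_{\mathcal M}V.
\end{aligned}}
$$

The guarantee $O(T^{-1/2}+n^{-1/2})$ of El Khoury et al. reaches its statistical floor at $T\asymp n$. By then the drift is complete.

Terms of order $K/n$ are familiar from many-instrument asymptotics (Bekker, 1994) and cross-fitting (Newey and Robins, 2018). They shrink split-sample IV toward zero (Angrist and Krueger, 1995) and can determine the limit of GMM (Han and Phillips, 2006). Ghassami et al. (2025) compute the bias of the debiased objective. Like Bennett et al. (2022), they select a minimum-norm solution by explicit regularization. The closest work on efficiency is Chen (2021), which chooses the variance-minimizing penalty in a partially identified, partially linear IV model. Our penalty borrows that idea. The optimality there is within a family of penalized estimators, whereas our bound holds against arbitrary procedures. Slow motion along a manifold of minimizers has been studied for noise and weight decay (Katzenberger, 1991; Li et al., 2022; Boursier et al., 2025). We use the same separation of time scales, with a constraint and a force created by debiasing.

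**Contributions.** First, we determine the sharp asymptotic constant for stationarity when solutions are not unique. Second, we derive the limiting trajectory of OBiGrad and the law of its returned gradient, and show that it can be the worst among all solutions. Third, we give a modification that attains the constant with no rate condition on the smoothing bias.

**Organization of the paper.** Section 2 gives the setting and the lower bound, Section 3 the selection results, and Section 4 two examples. Appendix A proves a deterministic selection lemma, Appendix B applies it to the fitted objectives, and Appendix C proves the efficiency statements.

## 2 Conditional Moments with Many Solutions

### 2.1 Problem statement

Let $(X,Y,Z)\sim P$ with $Y$ scalar, and let $\Omega\subset\mathbb R^d$ be compact and convex. For a structural map $g_\omega$, put

$$
h_\omega=\mathbb E[g_\omega(Z)\mid X],\qquad m=\mathbb E[Y\mid X],\qquad j_\omega=\nabla_\omega h_\omega,
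$$
$$
R_\omega=g_\omega(Z)-Y,\qquad r_\omega=h_\omega-m,\qquad \xi_\omega=R_\omega-r_\omega .
$$

Up to an additive constant, the outer objective $\frac12\mathbb E(Y-h_\omega)^2$ equals $\mathcal F(\omega)=\frac12\mathbb E r_\omega^2$. Write $\Gamma_\omega=\mathbb E[j_\omega j_\omega^\top]$, and let $\mathsf N_\Omega(\omega)$ be the normal cone of $\Omega$.

**Assumption 1 (Smoothness and boundedness).** $Y$ is bounded. On a bounded open convex set $\mathcal O\supset\Omega$, the map $\omega\mapsto g_\omega(z)$ is $C^3$, with derivatives of orders zero to three bounded uniformly in $(\omega,z)$.

**Assumption 2 (Regular solution set).** The set $\mathcal S=\{\omega\in\mathcal O:r_\omega=0\text{ a.s.}\}$ is a $C^2$ submanifold with tangent spaces $\ker\Gamma_\omega$. The set $\mathcal M=\mathcal S\cap\Omega$ is nonempty, and $\mathsf N_\Omega(\omega)\cap\operatorname{ran}\Gamma_\omega=\{0\}$ for $\omega\in\mathcal M$.

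The last condition says that $\mathcal S$ is not tangent to the constraint. For affine $g_\omega$, Assumption 2 holds as soon as one solution is interior to $\Omega$. We write $\Pi_\omega$ for the orthogonal projection onto $\ker\Gamma_\omega$.

### 2.2 First-order optimization with a shared smoother

Split $N=2n$ i.i.d. observations into two folds. For a function $f$, let $f_1,f_2\in\mathbb R^n$ be its values on the folds, and put $\langle a,b\rangle_n=a^\top b/n$. A *linear smoother* predicts a target $f$ on the second fold by $Wf_1$, where the matrix $W$ depends only on the covariates. As in the experiments of El Khoury et al., one smoother fits $h_\omega$, $j_\omega$ and $m$.

OBiGrad averages $R_\omega\hat j_\omega+(\nabla g_\omega-\hat j_\omega)(\hat h_\omega-\hat m)$ over the second fold. The direct plug-in averages $(\hat h_\omega-Y)\hat j_\omega$. These fields are the gradients of

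$$
\hat F^{\rm OBi}(\omega)=\langle R_{\omega,2},WR_{\omega,1}\rangle_n-\tfrac12\|WR_{\omega,1}\|_n^2,
\qquad
\hat F^{\rm PI}(\omega)=\tfrac12\|Y_2-Wg_{\omega,1}\|_n^2 .
$$

Throughout, each fitted objective is averaged with its copy obtained by exchanging the folds.

**Assumption 3 (Stable and consistent smoother).** There is a deterministic $K=K_n\to\infty$ with $K/n\to0$ such that the following hold, with limits in probability.

1. $\|W\|_{\rm op}=O_p(1)$ and $\|W\|_F^2/K\to1$.
2. $\|Wf_1-f_2\|_n\to0$ for every bounded measurable function $f$ of $X$.
3. For a deterministic function $V$ and every $\omega\in\mathcal O$,
$$
V_n(\omega):=\frac1K\sum_{i=1}^n(W^\top W)_{ii}\operatorname{Var}(R_\omega\mid X=X_i)\to V(\omega).
$$

Condition 3 follows from condition 1 under homoskedasticity. For a general example, take $X$ uniform on an interval and a histogram with $K$ equal cells, where $K\log K=o(n)$. All cell counts are $(1+o_p(1))n/K$. Hence $\|W\|_{\rm op}\to1$ and $(W^\top W)_{ii}=(1+o_p(1))K/n$ uniformly. Condition 2 follows by approximating $f$ with continuous functions. Here $V(\omega)=\mathbb E\xi_\omega^2$, which on $\mathcal M$ is the prediction error $\mathbb E(Y-g_\omega(Z))^2$.

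Given a fitted objective $\hat F$, we run

$$
\omega_{t+1}=\operatorname{Proj}_\Omega\bigl(\omega_t-\eta\nabla\hat F(\omega_t)\bigr).
$$

Following El Khoury et al., the *returned iterate* $\hat\omega_T$ is the $\omega_t$, $t<T$, that minimizes $\|\omega_{t+1}-\omega_t\|$.

**Assumption 4 (Step size and initialization).** The step $\eta>0$ and the point $\omega_0\in\Omega$ are fixed, and $\eta\sup_\Omega\|\nabla^2\mathcal F\|_{\rm op}\le1$. Projected descent on $\mathcal F$ from $\omega_0$ converges to a point $\bar\omega\in\mathcal M$.

The convergence is automatic for affine $g_\omega$, since $\mathcal F$ is then convex.

### 2.3 The efficiency bound for stationarity

The efficient influence function of $\nabla\mathcal F(\omega)$ is the centered version of $\varphi_\omega=R_\omega j_\omega+(\nabla g_\omega-j_\omega)r_\omega$. On $\mathcal M$ it reduces to $R_\omega j_\omega$. Define

$$
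\Sigma_\omega=\mathbb E[R_\omega^2\,j_\omega j_\omega^\top],\qquad \tau(\omega)=\operatorname{tr}\Sigma_\omega .
$$

For a bounded mean-zero $S$, let $dP_{N,S}=(1+S/\sqrt N)\,dP$, and let $\mathcal F_{N,S}$ be the objective under this law. The local asymptotic risk of a sequence of estimators $\tilde\omega\in\Omega$ is

$$
\mathfrak R(\tilde\omega)=\sup_{M,I}\ \liminf_{N\to\infty}\ \sup_{S\in I}\ \mathbb E_{N,S}\Bigl[M\wedge N\|\nabla\mathcal F_{N,S}(\tilde\omega)\|^2\Bigr].
$$

Here $M<\infty$, and $I$ ranges over bounded subsets of finite-dimensional spaces of such scores.

**Theorem 2.1 (Efficiency bound).** *Suppose Assumption 1 holds and $\mathcal M\ne\emptyset$. Every possibly randomized estimator with $\operatorname{dist}(\tilde\omega,\mathcal M)\to0$ in $P$-probability satisfies*

$$
\mathfrak R(\tilde\omega)\ \ge\ \min_{\omega\in\mathcal M}\operatorname{tr}\Sigma_\omega .
$$

*If $\nabla\mathcal F$ has no zeros in $\Omega\setminus\mathcal M$, the bound holds for all estimators.*

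The estimator may decide where to land on $\mathcal M$ after seeing the data. Theorem 2.1 shows that this freedom is worth no more than choosing the least noisy solution in advance.

## 3 Solution Selection by Debiased Hypergradients

### 3.1 OBiGrad ascends the residual variance

For $x\in\mathcal M$, put $\mathsf N(x)=\mathsf N_\Omega(x)+\operatorname{ran}\Gamma_x$. The *flow* of a potential $\Psi$ is the locally absolutely continuous curve $x:[0,\infty)\to\mathcal M$ satisfying

$$
-\dot x(s)\in\nabla\Psi(x(s))+\mathsf N(x(s))\quad\text{a.e.},\qquad x(0)=\bar\omega. \tag{1}
$$

This is gradient descent on $\Psi$ constrained to $\mathcal M$. A point $z\in\mathcal M$ is *critical* if $0\in\nabla\Psi(z)+\mathsf N(z)$.

We say that descent *follows $\Psi$ at speed $\lambda=\lambda_n$* if (1) has a unique solution and the following hold in probability.

- **(a)** $\omega_{\lfloor s/(\eta\lambda)\rfloor}\to x(s)$, uniformly on compact subsets of $(0,\infty)$.
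- **(b)** If $\lambda T\to\infty$, then $\hat\omega_T$ approaches the set of critical points $z$ with $\Psi(z)\le\inf_s\Psi(x(s))$.
- **(c)** If also $x(s)$ converges to a strict local minimizer $z$ of $\Psi$ on $\mathcal M$, then $\hat\omega_T\to z$ and $\sup_{t\ge T}\|\omega_t-z\|\to0$.

**Theorem 3.1 (Selection dynamics).** *Suppose Assumptions 1–4 hold.*

*(i) OBiGrad descent follows $-V/2$ at speed $K/n$.*

*(ii) Suppose also that $\|Wm_1-m_2\|_n^2=o_p(K/n)$, and that condition 3 of Assumption 3 holds for $g_\omega(Z)$ in place of $R_\omega$, with limit $V^g$. Then plug-in descent follows $+V^g/2$ at speed $K/n$.*

For the histogram above, $V^g(\omega)=\mathbb Eg_\omega(Z)^2-\mathbb Em^2$ on $\mathcal M$. The undersmoothed plug-in thus carries an implicit Tikhonov penalty. Orthogonalization replaces that penalty by a reward for prediction error.

Suppose that $g_\omega$ is affine and $V$ is strictly convex along $\mathcal S$. The only possible interior critical point is then the minimizer of $V$ on $\mathcal S$. Unless $\bar\omega$ is that point, (b) shows that OBiGrad approaches the boundary of $\Omega$, however large $\Omega$ is.

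The drift requires neither exact non-identification nor a linear learner.

**Proposition 3.1 (Two extensions).** *Suppose Assumptions 1, 2 and 4 hold.*

*(i) Under Assumption 3, replace $g_\omega$ by $g_\omega+a_n\tilde g_\omega$, where $\tilde g$ satisfies Assumption 1 and $a_n^2=o(K/n)$. Then Theorem 3.1(i) holds with the unperturbed $\mathcal M$, $\bar\omega$ and $V$.*

*(ii) Let any learner fit $\hat h_\omega$ and $\hat m$ on the first fold, with $\hat h_\omega$ of class $C^3$ in $\omega$ and $\hat j_\omega=\nabla\hat h_\omega$. Put $e_\omega=\hat h_\omega-\hat m-r_\omega$. Suppose that, for some $1/n\ll\lambda\ll1$ and a deterministic $V$,*

$$
\sup_{\omega\in\mathcal O}\max_{|\alpha|\le3}\|\partial^\alpha e_{\omega,2}\|_n^2=O_p(\lambda),\qquad \|e_{\omega,2}\|_n^2/\lambda\xrightarrow{p}V(\omega)\quad(\omega\in\mathcal O).
$$

*Then OBiGrad descent follows $-V/2$ at speed $\lambda$.*

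### 3.2 Stationarity error and efficient selection

All points of $\mathcal M$ have the same objective value. The selected point nevertheless determines the stationarity error.

**Theorem 3.2 (Limit law).** *Suppose Assumptions 1–3 hold and $K=o(\sqrt n)$. If $\hat\omega\in\Omega$ converges in probability to a fixed $z\in\mathcal M$ and $\nabla\hat F^{\rm OBi}(\hat\omega)=o_p(n^{-1/2})$, then*

$$
\sqrt N\,\nabla\mathcal F(\hat\omega)\Rightarrow\mathcal N(0,\Sigma_z),\qquad \mathfrak R(\hat\omega)=\operatorname{tr}\Sigma_z .
$$

*Under Assumption 4, the gradient condition holds for OBiGrad's returned iterate whenever $T\gg n/K$.*

To attain the bound, we penalize an estimate of $\tau$:

$$
\hat F^{\rm eff}=\hat F^{\rm OBi}+\lambda\hat\tau,\qquad
\hat\tau(\omega)=\frac1n\sum_{i\in\text{fold }2}R_{\omega,i}^2\,\|\hat j_\omega(X_i)\|^2,\qquad
\frac Kn\ll\lambda\ll\frac1{\sqrt n}. \tag{2}
$$

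The penalty dominates the drift and is dominated by the sampling noise. It needs no further regression when $g_\omega$ is affine.

**Theorem 3.3 (The bound is attained).** *Suppose Assumptions 1–3 and (2) hold, and $\tau$ has a unique minimizer on $\mathcal M$. Every measurable minimizer of $\hat F^{\rm eff}$ over $\Omega$ has $\mathfrak R=\min_{\mathcal M}\operatorname{tr}\Sigma_\omega$. Under Assumption 4, descent on $\hat F^{\rm eff}$ follows $\tau$ at speed $\lambda$. If $g_\omega$ is affine and $\lambda T\to\infty$, its returned iterate also attains the bound.*

## 4 Worked Examples

**Homoskedastic linear models.** Let $g_\omega(Z)=\omega^\top\phi(Z)$, and suppose that $\operatorname{Cov}((\phi(Z),Y)\mid X)$ is a constant positive definite matrix. Suppose $\Gamma=\Gamma_\omega$ is singular and nonzero. Let $\Omega$ be the centered ball of radius $\varrho$, and suppose the solution $\bar\omega$ of least Euclidean norm is interior. For $y\in\ker\Gamma$, write

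$$
V(\bar\omega+y)=V(\bar\omega)+2b^\top y+y^\top Hy ,
$$

where $b\in\ker\Gamma$ and $H$ is positive definite on $\ker\Gamma$, with largest eigenvalue $H_1$.

**Corollary 4.1 (OBiGrad selects the least efficient solution).** *Suppose Assumptions 1 and 3 hold, $K=o(\sqrt n)$, and $b$ is not orthogonal to the top eigenspace of $H$. Run OBiGrad from zero with $\eta\le1/\|\Gamma\|_{\rm op}$ and $T\gg n/K$. Then $\hat\omega_T$ converges in probability to the unique maximizer of $V$ on $\mathcal M$, and*

$$
\sqrt N\,\nabla\mathcal F(\hat\omega_T)\Rightarrow\mathcal N\bigl(0,\ \Gamma\max_{\mathcal M}V\bigr),\qquad
2N\,\mathcal F(\hat\omega_T)\Rightarrow\chi^2_{\operatorname{rank}\Gamma}\,\max_{\mathcal M}V .
$$

*Descent on (2) has the same limits with $\min_{\mathcal M}V$. The ratio of the two risks is at least $1+H_1(\varrho^2-\|\bar\omega\|^2)/V(\bar\omega)$.*

The loss persists for the population gradient mapping used by El Khoury et al. That mapping differs from $\nabla\mathcal F\in\operatorname{ran}\Gamma$ by a normal vector of the ball. At the limit point, the unit normal has a component of length $\|\bar\omega\|/\varrho$ in $\operatorname{ran}\Gamma$. Asymptotically, the mapping therefore retains at least the fraction $1-\|\bar\omega\|^2/\varrho^2$ of $\|\nabla\mathcal F\|^2$.

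**The IV design of El Khoury et al. with one more feature.** In their zero-residual design, $X$ is uniform on $[-1,1]$ and

$$
Z=j^\star(X)+U,\qquad Y=0.75Z+0.25U+\varepsilon .
$$

Here $j^\star$ is a quadratic polynomial, $U$ is uniform on $[-\sqrt3,\sqrt3]$, and $\varepsilon$ is bounded and centered with variance $1/16$. The variables $X,U,\varepsilon$ are independent. On $\Omega=[-2,2]^2$, take

$$
g_\omega(Z)=\omega^{(1)}Z+\omega^{(2)}\sqrt2\sin(\pi Z/\sqrt3).
$$

The new feature has conditional mean zero and conditional variance one. Thus $\mathcal M=\{(0.75,y):|y|\le2\}$, and on this set

$$
\operatorname{Var}(R_\omega\mid X)=y^2-\tfrac12y\,c(X)+\tfrac18,\qquad c(X)=\frac{\sqrt6}{\pi}\cos\frac{\pi j^\star(X)}{\sqrt3}.
$$

Use histograms with $K=\lceil n^{2/7}\rceil$ cells. They satisfy the complexity, approximation and fitting assumptions of El Khoury et al. with $(\nu,\gamma,p)=(1,1,\frac12)$, at the prescribed tuning and inside the parametric regime.

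From every initialization with $\omega^{(2)}_0\ne\mathbb Ec(X)/4$, the flow runs to $y=2$ or $y=-2$, and so does the returned iterate. The conditional variance there exceeds $3.34$, compared with $1/8$ at $y=0$. By Theorems 3.1 and 3.2, the risk is **more than 26 times** the efficiency bound. In this example the gradient mapping equals the gradient near $\mathcal M$.

Adding $a_nZ^2$ to the second feature, with $0<a_n^2=o(K/n)$, makes the objective strongly convex with unique minimizer $(0.75,0)$. By Proposition 3.1(i), OBiGrad still converges to $y=\pm2$.

## 5 Conclusion

When a conditional moment has many solutions, efficient gradient estimation does not ensure efficient optimization. The best possible constant is the smallest gradient variance on the solution set. OBiGrad's second-order bias moves the iterates toward larger residual variance, and a vanishing penalty corrects this. Stopping well before $n/K$ steps also avoids the drift, but leaves the choice of solution to the initialization. Our results are asymptotic, with fixed dimension and a scalar outcome, and the sharp constant concerns the gradient rather than the gradient mapping. Misspecified moments, singular solution sets and cross-validated smoothers are not covered.

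# Appendix

All $C^k$ norms are taken on $\mathcal O$. Constants $c,C>0$ may change between lines.

## A Projected Descent near a Solution Set

**Lemma A.1 (Selection).** *Suppose Assumptions 1 and 2 hold. Let $F_n=A_n+B_n+\lambda\Psi_n$, where $0<\lambda=\lambda_n\to0$, and assume:*

- *$A_n$, $\nabla A_n$ and $B_n$ vanish on $\mathcal S$;*
- *$\|A_n\|_{C^3}=O_p(1)$ and $\|A_n-\mathcal F\|_{C^2}=o_p(1)$;*
- *$\epsilon:=\|B_n\|_{C^2}=o_p(\sqrt\lambda)$;*
- *$\|\Psi_n\|_{C^2}=O_p(1)$ and $\|\Psi_n-\Psi\|_{C^1}=o_p(1)$ for a deterministic $\Psi$.*

*Then minimizers of $F_n$ over $\Omega$ approach $\arg\min_{\mathcal M}\Psi$ in probability. Under Assumption 4, descent on $F_n$ follows $\Psi$ at speed $\lambda$, the function $\Psi(x(s))$ is nonincreasing, and $\int_0^\infty\|\dot x\|^2<\infty$. Finally, $\nabla F_n=O_p(\lambda)$ at any minimizer, and at $\hat\omega_T$ when $\lambda T\to\infty$.*

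*Proof.* On events of probability arbitrarily close to one, the $O_p$ and $o_p$ bounds hold with deterministic constants and null sequences. It suffices to treat an arbitrary sequence of outcomes from these events. We therefore take $F_n$ deterministic and $n$ large.

**Step 1: local estimates.** Let $\mathcal B$ be a small neighborhood of $\mathcal M$ in $\Omega$. For $\omega\in\mathcal B$, let $p$ be a nearest point of $\mathcal S$ and put $\delta=\|\omega-p\|$. Then $\omega-p\in\operatorname{ran}\Gamma_p$. The nonzero eigenvalues of $\Gamma_p$ are bounded below, since its rank is locally constant on $\mathcal S$.

We have $\nabla^2A_n(p)=\Gamma_p+o(1)$. Differentiating $\nabla A_n=0$ and $B_n=0$ along $\mathcal S$ gives $\Pi_p\nabla^2A_n(p)=0$ and $\Pi_p\nabla B_n(p)=0$. Taylor expansion at $p$ gives $c\delta^2\le A_n\le C\delta^2$, $\|\nabla A_n\|\ge c\delta$ and $|B_n|\le C\epsilon\delta$. It follows that, at $\omega$,

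$$
-C\epsilon^2\le A_n+B_n\le C(\delta^2+\epsilon^2),\qquad
\|\Pi_p\nabla(A_n+B_n)\|\le C(\delta^2+\epsilon^2), \tag{3}
$$
$$
\delta\le C(\|\nabla F_n\|+\epsilon+\lambda). \tag{4}
$$

Let $\omega^+$ be the projected step from $\omega$, and put $G=(\omega-\omega^+)/\eta$. Then $v:=G-\nabla F_n(\omega)\in\mathsf N_\Omega(\omega^+)$. For $\mathcal B$ small, $\|v\|\le C\|\Pi_pv\|$. Otherwise compactness and the closed graph of $\mathsf N_\Omega$ would produce a unit vector in $\mathsf N_\Omega(z)\cap\operatorname{ran}\Gamma_z$ for some $z\in\mathcal M$.

By (3) and $\epsilon^2=o(\lambda)$, this gives $\|\nabla F_n\|\le C(\|G\|+\lambda+\delta^2)$. Insert this in (4), and shrink $\mathcal B$ to absorb $\delta^2$. We obtain $\delta\le C(\|G\|+\lambda+\epsilon)$. Consequently, uniformly on $\mathcal B$,

$$
\|\nabla F_n\|\le C(\|G\|+\lambda), \tag{5}
$$
$$
-o(\lambda)\le F_n-\lambda\Psi\le C\|G\|^2+o(\lambda), \tag{6}
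$$
$$
\|\Pi_p(\nabla F_n-\lambda\nabla\Psi)\|\le C\|G\|^2+o(\lambda). \tag{7}
$$

A minimizer of $F_n$ has $G=0$ and $F_n\le\lambda\min_{\mathcal M}\Psi_n$. It approaches $\mathcal M$ because $F_n\to\mathcal F$ uniformly. Now (5) and (6) prove both claims about minimizers.

**Step 2: the fast phase.** Write $G_t$ for $G$ at $\omega_t$. Since $\eta\sup_\Omega\|\nabla^2F_n\|_{\rm op}\le3/2$ and $\langle\nabla F_n(\omega_t),G_t\rangle\ge\|G_t\|^2$,

$$
F_n(\omega_{t+1})\le F_n(\omega_t)-\tfrac\eta4\|G_t\|^2. \tag{8}
$$

For fixed $t$, the iterate $\omega_t$ converges to the population iterate $\bar\omega_t$. Choose $t_0\to\infty$ so slowly that $\lambda t_0\to0$ and $\max_{t\le t_0}\|\omega_t-\bar\omega_t\|\to0$. Then $F_n(\omega_{t_0})\to0$. By (8), $\sup_{t\ge t_0}\operatorname{dist}(\omega_t,\mathcal M)\to0$.

Put $C_1=2\sup_\Omega|\Psi|+2$, and let $t_1$ be the first $t\ge t_0$ with $F_n(\omega_t)\le C_1\lambda$. By (6), $F_n\ge-C_1\lambda$ on $\mathcal B$, and $F_n(\omega_t)\le C\|G_t\|^2$ for $t_0\le t<t_1$. For these $t$, (8) gives

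$$
F_n(\omega_{t+1})\le(1-c)F_n(\omega_t),\qquad \eta\|G_t\|^2\le8F_n(\omega_t).
$$

Thus $t_1-t_0=O(\log(1/\lambda))$, and the path from $t_0$ to $t_1$ has length $o(1)$. We conclude that

$$
\lambda t_1\to0,\qquad \omega_{t_1}\to\bar\omega,\qquad \sum_{t\ge t_1}\eta\|G_t\|^2\le8C_1\lambda. \tag{9}
$$

**Step 3: the slow phase.** Let $x_n$ be the piecewise linear curve with $x_n(\eta\lambda k)=\omega_{t_1+k}$. On the piece starting at $\omega_t$, we have $\dot x_n=-G_t/\lambda$. Hence $\int_0^\infty\|\dot x_n\|^2\le8C_1$. On that piece, put

$$
u_n=\nabla F_n(\omega_t)/\lambda,\qquad v_n=-\dot x_n-u_n\in\mathsf N_\Omega(\omega_{t+1}).
$$

By (5), both are bounded in $L^2_{\rm loc}$. Along a subsequence, $x_n\to x$ locally uniformly and $(\dot x_n,u_n,v_n)\to(\dot x,u,v)$ weakly in $L^2_{\rm loc}$. The curve $x$ lies in $\mathcal M$, starts at $\bar\omega$, and has $\int\|\dot x\|^2\le8C_1$.

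For each $y\in\Omega$, the inequality $\langle v_n,y-\omega_{t+1}\rangle\le0$ passes to the weak limit. A countable dense set of $y$ gives $v\in\mathsf N_\Omega(x)$ a.e. By (7),

$$
\|\Pi_p(u_n-\nabla\Psi(\omega_t))\|\le C\lambda\|\dot x_n\|^2+o(1),
$$

which tends to zero in $L^1_{\rm loc}$. So $u-\nabla\Psi(x)\in\operatorname{ran}\Gamma_x$ a.e., and $x$ solves (1).

**Step 4: uniqueness.** Let $x,y\in\mathcal M$, and let $w=w'+w''$ with $w'\in\mathsf N_\Omega(x)$ and $w''\in\operatorname{ran}\Gamma_x$. As in Step 1, $\|w'\|\le C\|\Pi_xw'\|\le C\|w\|$, so $\|w''\|\le C\|w\|$. Expanding $r_y=0$ at $x$ gives $\|\Gamma_x(y-x)\|\le C\|y-x\|^2$. Therefore

$$
\langle w,y-x\rangle\le C\|w\|\,\|y-x\|^2 .
$$

Since $\nabla\Psi$ is Lipschitz, any two solutions of the inclusion satisfy

$$
\frac{d}{ds}\|x-y\|^2\le C(1+\|\dot x\|+\|\dot y\|)\|x-y\|^2.
$$

Grönwall's inequality gives uniqueness from any initial point. The whole sequence $x_n$ therefore converges, which proves (a).

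**Step 5: all later times.** Fix $s\ge0$ and $\alpha>0$. By (9), some iterate in the slow-time interval $[s,s+\alpha]$ has $\|G_t\|^2\le C\lambda^2/\alpha$. Apply the upper bound in (6) at this iterate, then (8), then the lower bound in (6). Uniformly over all later $t'$,

$$
\Psi(\omega_{t'})\le\max_{[s,s+\alpha]}\Psi(x(\cdot))+o(1). \tag{10}
$$

Letting $n\to\infty$ and then $\alpha\to0$ shows that $\Psi(x(s))$ is nonincreasing.

Suppose $x(s)\to z$, a strict local minimizer. On any small closed annulus around $z$ in $\mathcal M$, $\Psi$ exceeds $\Psi(z)$ by a positive amount. The iterates stay within $o(1)$ of $\mathcal M$ and move by $o(1)$ per step. By (10) with $s$ large, they never cross the annulus. Hence $\sup_{t\ge T}\|\omega_t-z\|\to0$ whenever $\lambda T\to\infty$.

**Step 6: the returned iterate.** Let $\hat t$ be its index. By (9), $\|G_{\hat t}\|^2\le C\lambda/(T-t_1)=o(\lambda^2)$. Pass to a subsequence on which $\hat\omega_T\to z'$ and $\eta\lambda\hat t\to s\in[0,\infty]$.

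If $\hat t<t_1$ along a further subsequence, then $z'$ lies in the closure of the population trajectory and is a fixed point of the population step. Thus $z'=\bar\omega=x(0)$. In every case $z'\in\mathcal M$, and $z'=x(s)$ if $s<\infty$.

By (5), $\nabla F_n(\hat\omega_T)/\lambda$ is bounded. Any limit point $u$ has $-u\in\mathsf N_\Omega(z')$, and (7) gives $\Pi_{z'}(u-\nabla\Psi(z'))=0$. So $z'$ is critical. If $s<\infty$, uniqueness makes the flow constant from time $s$ on, and (b) and (c) follow. If $s=\infty$, they follow from Step 5. ∎

## B Expansions of the Fitted Objectives

**Lemma B.1 (Linear and quadratic forms).** *Let $\zeta_\omega,\zeta'_\omega\in\mathbb R^{2n}$ be centered. Suppose the coordinate pairs $(\zeta_{\cdot,i},\zeta'_{\cdot,i})$ are independent over $i$ and uniformly bounded in $C^3$. Let $Q$ be a fixed symmetric matrix. Let $f_\omega\in\mathbb R^{2n}$ be deterministic, with all derivatives of orders zero to three bounded by $\beta$ in Euclidean norm. Then*

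$$
\mathbb E\|f^\top\zeta\|_{C^2}\le C\beta,\qquad
\mathbb E\|\zeta^\top Q\zeta'-\mathbb E\zeta^\top Q\zeta'\|_{C^2}\le C\|Q\|_F .
$$

*Proof.* Let $u$ have independent centered coordinates bounded by one, and let $\|\cdot\|_{\psi_1}$ be the subexponential norm. Hoeffding's inequality gives $\|a^\top u\|_{\psi_1}\le C\|a\|$. The Hanson–Wright inequality gives $\|u^\top Qu-\mathbb Eu^\top Qu\|_{\psi_1}\le C\|Q\|_F$ (Rudelson and Vershynin, 2013, Theorem 1.1). Polarization extends the latter to bilinear forms.

By the product rule, every derivative $D_\omega$ of order at most two of either process satisfies

$$
\|D_\omega\|_{\psi_1}\le C\sigma,\qquad\|D_\omega-D_{\omega'}\|_{\psi_1}\le C\sigma\|\omega-\omega'\|,
$$

with $\sigma=\beta$ or $\sigma=\|Q\|_F$ respectively. On a bounded subset of $\mathbb R^d$, these bounds imply $\mathbb E\sup_\omega|D_\omega|\le C\sigma$ by chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5). ∎

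We also use a consequence of the Arzelà–Ascoli theorem. Random functions that are $O_p(1)$ in $C^{k+1}$ and converge pointwise in probability also converge in $C^k$ in probability. The hypotheses of Lemma A.1 are preserved by averaging, so we treat one direction of cross-fitting.

*Proof of Theorem 3.1.*

**Step 1: OBiGrad.** Define

$$
\mathcal Q(f,f')=\langle f_2,f_2'\rangle_n-\langle f_2-Wf_1,\ f_2'-Wf_1'\rangle_n . \tag{11}
$$

On the stacked values, this form has matrix $Q/n$, where

$$
Q=\begin{pmatrix}-W^\top W&W^\top\\ W&0\end{pmatrix},\qquad \|Q\|_{\rm op}=O_p(1),\qquad \|Q\|_F=O_p(\sqrt K).
$$

With $\lambda=K/n$, we have $\hat F^{\rm OBi}=\frac12\mathcal Q(R_\omega,R_\omega)=A_n+B_n+\lambda\Psi_n$, where

$$
A_n=\tfrac12\mathcal Q(r_\omega,r_\omega),\qquad B_n=\mathcal Q(r_\omega,\xi_\omega),\qquad \Psi_n=\frac{\mathcal Q(\xi_\omega,\xi_\omega)}{2\lambda}.
$$

Define the conditional means through a regular conditional law. By continuity and separability, almost surely $r_\omega(X_i)=0$ for all $i$ and all $\omega\in\mathcal S$. So $A_n$, $\nabla A_n$ and $B_n$ vanish on $\mathcal S$. Also $\|A_n\|_{C^3}=O_p(1)$. By (11), Assumption 3 and the law of large numbers, $A_n\to\mathcal F$ pointwise, hence in $C^2$.

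Now condition on all covariates. Lemma B.1 gives

$$
\|B_n\|_{C^2}=O_p(n^{-1/2}), \tag{12}
$$

which is $o_p(\sqrt\lambda)$ because $K\to\infty$. Only the diagonal of $Q$ contributes to the conditional mean of $\Psi_n$, and that mean is $-V_n/2$. Lemma B.1 gives $\|\Psi_n+V_n/2\|_{C^2}=O_p(K^{-1/2})$. Since $\|V_n\|_{C^3}=O_p(1)$, we have $V_n\to V$ in $C^2$. Lemma A.1 proves (i).

**Step 2: the plug-in.** Put $\zeta_\omega=g_\omega(Z)-h_\omega$, $\varepsilon=Y_2-m_2$ and $b=Wm_1-m_2$. Up to a constant, $\hat F^{\rm PI}=A_n+B_n+\lambda\Psi_n$ with

$$
A_n=\tfrac12\|Wr_{\omega,1}\|_n^2,\qquad B_n=\langle Wr_{\omega,1},\ W\zeta_{\omega,1}-\varepsilon+b\rangle_n,
$$
$$
\lambda\Psi_n=\tfrac12\|W\zeta_{\omega,1}\|_n^2-\langle W\zeta_{\omega,1},\varepsilon\rangle_n+\langle W\zeta_{\omega,1},b\rangle_n .
$$

The term $A_n$ is handled as before. Lemma B.1 and Cauchy–Schwarz give $\|B_n\|_{C^2}=O_p(n^{-1/2}+\|b\|_n)=o_p(\sqrt\lambda)$. The first two terms of $\lambda\Psi_n$ form a quadratic form in $(\zeta_{\omega,1},\varepsilon)$ with matrix $-Q/(2n)$. The third has $C^2$ norm $O_p(n^{-1/2}\|b\|_n)=o_p(\lambda)$. Hence $\Psi_n\to V^g/2$ in $C^2$, and Lemma A.1 proves (ii). ∎

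*Proof of Proposition 3.1.* (i) The objective gains the terms

$$
a_n\mathcal Q(r_\omega,\tilde g_\omega)+a_n\mathcal Q(\xi_\omega,\tilde g_\omega)+\tfrac12a_n^2\mathcal Q(\tilde g_\omega,\tilde g_\omega).
$$

The first vanishes on $\mathcal S$ and has $C^2$ norm $O_p(|a_n|)=o_p(\sqrt{K/n})$, so it joins $B_n$. In the second, split $\tilde g_\omega$ into its conditional mean and the remainder. Lemma B.1 then bounds the last two terms in $C^2$ by

$$
O_p\bigl(|a_n|(n^{-1/2}+K/n)+a_n^2\bigr)=o_p(K/n).
$$

They do not change the limit of $\Psi_n$.

(ii) OBiGrad is the gradient of the second-fold average of

$$
R_\omega(r_\omega+e_\omega)-\tfrac12(r_\omega+e_\omega)^2=\tfrac12r_\omega^2+\xi_\omega r_\omega+\bigl(\xi_\omega e_\omega-\tfrac12e_\omega^2\bigr).
$$

Take the three averages as $A_n$, $B_n$ and $\lambda\Psi_n$. Condition on the first fold and the second-fold covariates. Lemma B.1 gives (12) and

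$$
\|\langle\xi_{\cdot,2},e_{\cdot,2}\rangle_n\|_{C^2}=O_p(\sqrt{\lambda/n})=o_p(\lambda).
$$

By Cauchy–Schwarz, $\|e_{\omega,2}\|_n^2/\lambda$ is $O_p(1)$ in $C^3$, so it converges to $V$ in $C^2$. Apply Lemma A.1. ∎

## C Asymptotic Normality and Efficiency

Under the law $(1+tS)\,dP$, Bayes' rule gives the hypergradient

$$
\mathbb E\left[\frac{(r_\omega+t\,\mathbb E[R_\omega S\mid X])\,(j_\omega+t\,\mathbb E[\nabla g_\omega S\mid X])}{1+t\,\mathbb E[S\mid X]}\right].
$$

Expanding in $t$, uniformly over $\omega\in\Omega$ and uniformly bounded $S$,

$$
\sqrt N\,\nabla\mathcal F_{N,S}(\omega)=\sqrt N\,\nabla\mathcal F(\omega)+\mathbb E[\varphi_\omega S]+O(N^{-1/2}). \tag{13}
$$

Let $\mathbb P_N$ denote the empirical mean over all observations.

*Proof of Theorem 2.1.* We adapt the Gaussian-prior proof of the local asymptotic minimax theorem to a target chosen from the data.

**Step 1: one submodel for all solutions.** Fix $\alpha>0$. The functions $\varphi_z$, $z\in\mathcal M$, are bounded and centered, and form a compact set in $L^2(P)$. Orthonormalizing the coordinates of a finite net gives bounded centered $S=(S_1,\dots,S_k)$ such that $J_\omega=\mathbb E[\varphi_\omega S^\top]$ satisfies

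$$
\operatorname{tr}(J_zJ_z^\top)\ge\operatorname{tr}\Sigma_z-\alpha\qquad(z\in\mathcal M).
$$

Consider the scores $a^\top S$ with $\|a\|\le a_0$, and put $\Delta_N=\sqrt N\,\mathbb P_NS$. Under $P$, the likelihood ratio differs from $\exp(a^\top\Delta_N-\|a\|^2/2)$ by $o_p(1)$. Both are bounded in $L^2$, uniformly in $a$, so the difference tends to zero in $L^1$.

**Step 2: a Gaussian prior.** Let $\pi=\mathcal N(0,\sigma^2I_k)$ and $\ell(v)=M\wedge\|v\|^2$. This loss is bounded and Lipschitz. By (13), the maximal risk is at least

$$
\mathbb E_P\int_{\|a\|\le a_0}\ell\bigl(\sqrt N\nabla\mathcal F(\tilde\omega)+J_{\tilde\omega}a\bigr)\,e^{a^\top\Delta_N-\|a\|^2/2}\,\pi(da)-o(1).
$$

Put $\theta=\sigma^2/(1+\sigma^2)$. Then $e^{a^\top\Delta-\|a\|^2/2}\pi(da)=w(\Delta)\,\pi_\Delta(da)$, where

$$
\pi_\Delta=\mathcal N(\theta\Delta,\theta I_k),\qquad w(\Delta)=(1-\theta)^{k/2}e^{\theta\|\Delta\|^2/2}.
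$$

**Step 3: the estimator is fixed given the data.** Anderson's lemma states that $\mathbb E\ell(v+\gamma)\ge\mathbb E\ell(\gamma)$ for every centered Gaussian $\gamma$ and every vector $v$ (van der Vaart, 1998, Lemma 8.5). The inner integral is therefore at least

$$
w(\Delta_N)\bigl[\beta(\tilde\omega)-M\pi_{\Delta_N}(\|a\|>a_0)\bigr]_+,
$$

where $\beta(\omega)=\mathbb E\ell(\sqrt\theta J_\omega\gamma)$ with $\gamma\sim\mathcal N(0,I_k)$. By continuity, $\beta(\tilde\omega)\ge\min_{\mathcal M}\beta-o_p(1)$. Moreover $\Delta_N\Rightarrow\gamma$, $\mathbb Ew(\gamma)=1$ and $\mathbb E[w(\gamma)\pi_\gamma]=\pi$. Fatou's lemma bounds the limiting risk below by

$$
\min_{\mathcal M}\beta-M\pi(\|a\|>a_0).
$$

Let $a_0\to\infty$, $\sigma\to\infty$, $M\to\infty$ and $\alpha\to0$, in that order. The convergence of $\beta$ is uniform because $J_\omega$ is bounded. This proves the first claim.

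If $\nabla\mathcal F$ has no other zeros, the loss equals $M$ for all $\|a\|\le a_0$ outside a slowly shrinking neighborhood of $\mathcal M$. There the inner integral obeys the same bound with $M\ge\min_{\mathcal M}\beta$ in place of $\beta(\tilde\omega)$. ∎

*Proof of Theorem 3.2.* Use the decomposition of $\hat F^{\rm OBi}$ from Appendix B. By (4) and (12), $\operatorname{dist}(\hat\omega,\mathcal S)=O_p(n^{-1/2})$. The field $\nabla A_n-\nabla\mathcal F$ vanishes on $\mathcal S$ and has derivative $o_p(1)$, so it is $o_p(n^{-1/2})$ at $\hat\omega$. By (12), $\nabla B_n(\hat\omega)=\nabla B_n(z)+o_p(n^{-1/2})$. Since $K/n=o(n^{-1/2})$,

$$
\nabla\mathcal F(\hat\omega)=-\nabla B_n(z)+o_p(n^{-1/2}).
$$

In one direction of cross-fitting, $\nabla B_n(z)=\mathcal Q(j_z,\xi_z)$. The second term in (11) is conditionally centered, with conditional variance at most

$$
Cn^{-1}(1+\|W\|_{\rm op}^2)\|j_{z,2}-Wj_{z,1}\|_n^2=o_p(n^{-1}).
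$$

Averaging the two directions gives $\sqrt N\nabla\mathcal F(\hat\omega)=-\sqrt N\,\mathbb P_N\varphi_z+o_p(1)$.

Let $S_N\to S$ in a finite-dimensional space of bounded scores. The laws $P_{N,S_N}^{\otimes N}$ are contiguous to $P^{\otimes N}$, so this expansion and the limit $\hat\omega\to z$ persist. By (13),

$$
\sqrt N\nabla\mathcal F_{N,S_N}(\hat\omega)=-\sqrt N(\mathbb P_N-P_{N,S_N})\varphi_z+o_p(1)\Rightarrow\mathcal N(0,\Sigma_z).
$$

Compactness makes the convergence of the truncated risk uniform over $S\in I$. Letting $M\to\infty$ gives $\mathfrak R(\hat\omega)=\operatorname{tr}\Sigma_z$. The last claim holds because Lemma A.1 gives $\nabla\hat F^{\rm OBi}(\hat\omega_T)=O_p(K/n)$. ∎

*Proof of Theorem 3.3.* On the second fold,

$$
\hat j_\omega-j_\omega=(Wj_{\omega,1}-j_{\omega,2})+W\nabla\xi_{\omega,1}.
$$

The first term tends to zero in $\|\cdot\|_n$ by Assumption 3. The second has conditional mean square $O_p(K/n)$. Hence $\hat\tau\to\tau$ pointwise in probability. Since $\|W\|_{\rm op}=O_p(1)$, we also have $\|\hat\tau\|_{C^2}=O_p(1)$, and the convergence holds in $C^1$.

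As $K/n=o(\lambda)$, Lemma A.1 applies to $\hat F^{\rm eff}$ with the same $A_n$ and $B_n$, speed $\lambda$ and potential $\tau$. Global minimizers therefore converge to the minimizer of $\tau$ on $\mathcal M$. For affine $g_\omega$, both $\tau$ and $\mathcal M$ are convex. That minimizer is then the only critical point, so $\hat\omega_T$ converges to it by (b). In either case

$$
\nabla\hat F^{\rm OBi}(\hat\omega)=\nabla\hat F^{\rm eff}(\hat\omega)-\lambda\nabla\hat\tau(\hat\omega)=O_p(\lambda)=o_p(n^{-1/2}),
$$

and Theorem 3.2 applies. ∎

*Proof of Corollary 4.1.* The population iterates are $\bar\omega-(I-\eta\Gamma)^t\bar\omega$. They stay in the ball and converge to $\bar\omega$, so Assumption 4 holds. We now use a sign argument familiar from the trust-region subproblem (Beck and Vaisbourd, 2018).

In the coordinate $y=x-\bar\omega\in\ker\Gamma$, the set $\mathcal M$ is the ball $\|y\|^2\le\varrho^2-\|\bar\omega\|^2$. The flow of $-V/2$ reads

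$$
\dot y=b+Hy-\mu(s)y,\qquad y(0)=0,
$$

where $\mu\ge0$ is locally integrable and vanishes in the interior. Choose a unit top eigenvector $u$ of $H$ with $u^\top b>0$. The scalar equation

$$
\frac d{ds}u^\top y=u^\top b+(H_1-\mu)u^\top y
$$

shows that $u^\top y(s)\ge0$.

Since $\int\|\dot y\|^2<\infty$, the flow has a limit point $y_*$ with $b+Hy_*=\mu_*y_*$. Here $\mu_*\ge0$, and $\mu_*=0$ unless $y_*$ is on the sphere. Then $(\mu_*-H_1)u^\top y_*=u^\top b>0$. Hence $\mu_*>H_1$, and $y_*$ is on the sphere. For every other feasible $y$,

$$
V(\bar\omega+y)-V(\bar\omega+y_*)=\mu_*(\|y\|^2-\|y_*\|^2)-(y-y_*)^\top(\mu_*I-H)(y-y_*)<0 .
$$

Thus $y_*$ is the unique maximizer. As $V$ is nondecreasing along the flow, $y(s)\to y_*$. Theorem 3.1 gives $\hat\omega_T\to\bar\omega+y_*$.

On $\mathcal M$ we have $\Sigma_\omega=V(\omega)\Gamma$, and everywhere $2\mathcal F=\nabla\mathcal F^\top\Gamma^+\nabla\mathcal F$. Theorems 3.2 and 3.3 give the stated limits. Finally, the choice $y=(\varrho^2-\|\bar\omega\|^2)^{1/2}u$ gives

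$$
\max_{\mathcal M}V\ge V(\bar\omega)+H_1(\varrho^2-\|\bar\omega\|^2),
$$

while $\min_{\mathcal M}V\le V(\bar\omega)$. This bounds the ratio of the risks. ∎
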